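# SMALL NETWORKS WITH PARAMETRIC CAPACITIES FOR STRONGLY CONCAVE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

In this paper we ask which functions can be the max-flow value of a small network whose capacities are affine in a fixed number of parameters. For functions of class $C^3$ with negative definite Hessian, the answer is governed by parallel computing time. If $\ell$ bits of such a function can be computed by Boolean circuits of polynomial size and depth $o(\ell)$, then on any closed box, and up to an additive constant, it is within $2^{-\ell}$ of the max-flow value of a network with $\ell^{O(1)}$ arcs. Conversely, such networks yield circuits of polynomial size and depth $O(\ell\log\ell)$. In particular, every real-analytic function with negative definite Hessian has such networks.

For one parameter we also obtain exact representations of polynomial size. They apply to integral piecewise linear concave functions with consecutive slopes, provided that the gaps between breakpoints are polynomially bounded and the intercepts are computable in logarithmic depth.

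## 1. Introduction

Let $G$ be a directed graph with source $s$ and sink $t$, and let $\Lambda\subset\mathbb R^n$ be a closed bounded box. Every arc has lower capacity zero and an upper capacity which is an affine function of $\lambda$, with real coefficients, nonnegative on $\Lambda$. We call this a *network* and denote its max-flow value by $U(\lambda)$. By the max-flow min-cut theorem,

$$U(\lambda)=\min_\sigma\{M(\sigma)+\sigma\cdot\lambda\},$$

where $\sigma$ ranges over the slopes of the cut values and $M(\sigma)$ is the least constant term of a cut with slope $\sigma$.

Somers and Adler [20] analyzed this expression when each parametric arc has its own parameter; our $U$ is the restriction of their function to an affine family of capacities. They measured the intrinsic difficulty of the problem by its number of linear pieces, and used it as a simple test case for multiparametric linear programming. It was later found that even one parameter can produce exponentially many pieces [4, 17]. This leaves the converse question: *which* functions can a small network produce?

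We say that a network *represents $V$ within $\varepsilon$* if, for some constant $c$,

$$|U(\lambda)-V(\lambda)-c|\le\varepsilon\qquad\forall\lambda\in\Lambda .$$

(If nonzero lower capacities are admitted, as in [20], then $c$ can be removed by forcing a fixed flow between the terminals.) A function $V$ on an open set $\Omega\subseteq\mathbb R^n$ *has small networks* if, on each closed box $\Lambda\subset\Omega$ and for every $\ell\ge2$, it is represented within $2^{-\ell}$ by a network with $\ell^{O(1)}$ arcs.

A *circuit* is a Boolean circuit with arbitrary gates of fan-in two; no uniformity is assumed. We say that $V$ is *computable in depth $d(\ell)$* if the following holds on each compact subset of $\Omega$. For every $\ell$ there is a circuit of size $\ell^{O(1)}$ and depth $O(d(\ell))$ which, given a point whose coordinates are multiples of $2^{-\ell}$, returns the value of $V$ within $2^{-\ell}$. In both definitions the constants may depend on $n$, on $V$ and on the compact set.

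Our main result is that for $V\in C^3(\Omega)$, with $\Omega$ convex and the Hessian negative definite,

$$\text{computable in depth }o(\ell)\ \Longrightarrow\ \text{small networks}\ \Longrightarrow\ \text{computable in depth }\ell\log\ell .$$

Section 2 treats one parameter, where we obtain exact representations under a bound on second differences, and develops the tools. Section 3 proves the two implications above. Section 4 compares the results with earlier work and states what remains open.

Logarithms are to base 2, and $[P]$ is 1 or 0 according as $P$ is true or false. We use freely the fact that arithmetic on $b$-bit numbers has circuits of size $b^{O(1)}$ and depth $O(\log b)$.

## 2. The one-parameter case

Let $M$ be an integer-valued function on $\{0,\dots,N\}$, where $L\ge2$, $2\le N\le 2^L$ and $|M|\le2^L$. Put

$$V(\lambda)=\min\{M(\sigma)+\sigma\lambda\mid \sigma=0,\dots,N\},\qquad \tau(\sigma)=M(\sigma+1)-M(\sigma).$$

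When $\tau$ is increasing, the breakpoints of $V$ are the $N$ numbers $-\tau(\sigma)$. We take $\Lambda=[-\tau(N-1)-1,\,-\tau(0)+1]$, which contains all of them in its interior.

**Theorem 1.** *Suppose that $1\le\tau(\sigma)-\tau(\sigma-1)\le K$ for $0<\sigma<N$, and that $M(\sigma)$ is computed from the binary digits of $\sigma$ by a circuit of depth $d$. Then $V$ is represented exactly on $\Lambda$ by a network with $(2^dKL)^{O(1)}$ arcs, which can be constructed in time $(2^dKL)^{O(1)}$.*

Thus the size is polynomial in $L$ when $K=L^{O(1)}$ and $d=O(\log L)$. The proof requires three lemmas. The first allows us to work with Boolean variables in place of cuts.

A *selection problem* has variables $x_v\in\{0,1\}$, some constraints $x_u\le x_v$, a *slope* $\sigma(x)\in\mathbb R^n$ which is affine in $x$, and a *cost*

$$E(x)=c+\sum_v c_vx_v-\sum_A r_A\prod_{v\in A}x_v,\qquad r_A\ge0. \tag{1}$$

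Its *value* is $\min_x\{E(x)+\sigma(x)\cdot\lambda\}$. Its *size* is the total number of variables, constraints and occurrences of variables in (1).

**Lemma 1.** *The minimum of the values of selection problems of total size $m$ is represented exactly, on any box, by a network with $O(m)$ arcs.*

**Proof.** Consider one problem first; this case is due to Rhys [19]. Replace each product by a new variable constrained to be at most each factor. The objective becomes $c(\lambda)+\sum_v c_v(\lambda)x_v$, with affine coefficients. For a large constant $C$, introduce arcs $(s,v)$ of capacity $C$, arcs $(v,t)$ of capacity $C+c_v(\lambda)$, and an arc $(s,t)$ of capacity $C+c(\lambda)$. For each constraint $x_u\le x_v$ add an arc $(u,v)$ of prohibitively large capacity. For feasible $x$, the cut with source side $\{s\}\cup\{v\mid x_v=1\}$ has value equal to the objective plus a constant.

For several problems, equalize the constants by enlarging the arcs $(s,t)$, and join the networks in series. □

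We next describe how numbers are stored. Let $q\ge1$, let $p$ be the least power of two exceeding $2nq$, and let $B\ge16p^2$ be a power of two. Put

$$D=B-1-B/p,\qquad h_j=h_0B^{-j},$$

where $h_0>0$ is a scale to be chosen. A *digit* $a\in\{0,\dots,D\}$ is stored in variables $x_1\ge\dots\ge x_D$, either *upward* ($a=\sum x_v$) or *downward* ($a=D-\sum x_v$). Any function of one digit is affine in its variables.

If $a$ is stored upward and $b$ downward, then each of $[a\ge u]$ and $[b\le v]$ is a variable or a constant. Any function of these two digits can be written

$$\begin{aligned}F(a,b)={}&F(0,D)+\sum_{u=1}^D\bigl(F(u,D)-F(u-1,D)\bigr)[a\ge u]\\&-\sum_{v=0}^{D-1}\bigl(F(0,v+1)-F(0,v)\bigr)[b\le v]-\sum_{u=1}^D\sum_{v=0}^{D-1}F''(u,v)[a\ge u][b\le v],\end{aligned}\tag{2}$$

where $F''(u,v)=F(u,v+1)-F(u-1,v+1)-F(u,v)+F(u-1,v)$. Hence a function of two *oppositely* stored digits has the form (1) whenever its mixed differences $F''$ are nonnegative.

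A *counter* has a *pair* of digits $(a_j,b_j)$ at each *level* $j=1,\dots,q$. We store $a_j$ upward for odd $j$ and downward for even $j$, and we store $b_j$ oppositely to $a_j$. Let

$$\alpha=\sum_j a_jh_j,\qquad \beta=\sum_j b_jh_j,\qquad z=(\alpha+\beta)/2.$$

We call $z$ the *position*. A pair *agrees* if $a_j=b_j$, and a state is *consistent* if all pairs agree. Agreement cannot be imposed by constraints $x_u\le x_v$, so we shall have to make disagreement unprofitable.

**Lemma 2.** (a) *If $i$ is the first level which disagrees, then $|\alpha-\beta|\ge|a_i-b_i|h_i/p$.*

(b) *Let $\theta_r=r(B/p)(1+B+\dots+B^{q-1})$ for $0\le r<p$. For every $w\in\mathbb Z^n$ there is an $r$ such that all base-$B$ digits of all the numbers $(w_1+\theta_r)\bmod B^q,\dots,(w_n+\theta_r)\bmod B^q$ are at most $D$.*

**Proof.** (a) The later levels contribute at most $Dh_i/(B-1)\le(1-1/p)h_i$ to $|\alpha-\beta|$.

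(b) Adding $\theta_r$ changes a given digit, modulo $B$, by $rB/p$ plus a carry of 0 or 1. The result can exceed $D$ only if $rB/p$ lies in a fixed set of $B/p+1$ consecutive residues. So each of the $nq$ digits excludes at most two values of $r$, and $p>2nq$. □

The third lemma lets a coefficient depend on the digits. A *programmed term* is an expression $\rho\,\mu(x)$ of the following kind. The factor $\mu$ is a product of variables, possibly empty. The coefficient $\rho$ is a dyadic rational depending on the common values of certain pairs, called the *arguments*. If $\mu$ has two or more factors, we require $\rho\le0$. The term has *bound* $R$ if $|\rho|\le R$ for all values of the arguments.

**Lemma 3.** *Suppose a programmed term has bound $R$, and that the binary digits of the positive and negative parts of $\rho$ are computed from those of the arguments by a circuit of size $S$ and depth $d$. Then there is a cost of the form (1) and of size $(SB)^{O(1)}$, with auxiliary variables, whose minimum $\Phi(x)$ over those variables satisfies:*

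(a) *$\Phi(x)=\rho\,\mu(x)$ if all the arguments agree;*

(b) *$|\Phi(x)|\le4^{d+3}\nu R$ in every state, where $\nu$ is the maximum of $1+|a-b|$ over the arguments $(a,b)$, or $1$ if there are none.*

**Proof.** We may assume that there are arguments. Write $\rho$ as a sum of expressions $\pm r\varphi$, where the $\varphi$ are output bits and the numbers $r$ are powers of two with sum at most $4R$. Positive signs occur only when $\mu$ is affine, and then $r\varphi\mu=r\mu-r(1-\varphi)\mu$. It therefore suffices to realize $-r\varphi\mu$ by a cost whose minimum lies in $[-7\cdot4^d\nu r,\,0]$.

Take the subcircuit computing $\varphi$, with output gate $o$. For each gate $g$, inputs included, introduce variables $y_g^0,y_g^1$. For $e\in\{0,1\}$ define $J_g^e$ as follows. If $g$ is an input bit of a pair whose upward digit is $a$ and whose downward digit is $b$, let

$$J_g^e=\sum_u[a\ge u][b\le u],$$

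summed over those $u\in\{0,\dots,D\}$ in which that bit equals $e$. If $g$ has predecessors $g',g''$, let

$$J_g^e=\sum_{g(e',e'')=e}y_{g'}^{e'}y_{g''}^{e''}.$$

Put $w_o=r$. For any other gate, let $w_g$ be twice the sum of the weights at the heads of the wires leaving $g$. The cost is

$$\sum_{g,e}w_g\,y_g^e\,(1-J_g^e)-r\,y_o^1\mu .$$

At most $2^j$ paths of length $j$ end at $o$, so $\sum_g w_g\le\frac43\,4^dr$. Also $J_g^0+J_g^1\le4\nu$. Hence the cost is at least $-7\cdot4^d\nu r$, and it is zero for $y=0$. This gives (b).

Now suppose the arguments agree. Call $y_g^e$ *false* if $e$ is not the value of $g$. If some false variable equals 1, choose one whose gate comes first in a topological order. Its $J_g^e$ is zero, so setting it to 0 saves $w_g$. This destroys at most two products for each outgoing wire, or the last product if $g=o$, and so loses at most $w_g$. We may therefore assume that all false variables vanish. Then every $J_g^e\le1$, and the cost is at least $-r\varphi\mu$. Equality holds when all the remaining variables equal 1. □

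From now on the cost of a state of the counters means its minimum over the auxiliary variables. These variables never enter the slope.

**Proof of Theorem 1.** Extend $M$ to all integers, taking every new second difference equal to 1. This does not change $V$ on $\Lambda$. Let $\bar M$ be the piecewise linear interpolant of $M$.

Take $n=1$, $q=L$ and $h_0=B^q$, so that $h_q=1$. By Lemma 2(b), each $\sigma\in\{0,\dots,N\}$ equals $\zeta+z$, where $z$ is the position of a consistent state and $\zeta$ is one of the $2p$ integers $-\theta_r$, $B^q-\theta_r$. For each $\zeta$ we shall construct a selection problem with slope $\zeta+z$ such that

$$E\ge\bar M(\zeta+z),\quad\text{with equality in consistent states.}\tag{3}$$

The minimum of the values of these problems is then $V$ on $\Lambda$, and Lemma 1 applies. After translating $M$ we may assume $\zeta=0$.

*Construction.* For $j<k$ define

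$$F_{jk}(c;u,v)=\begin{cases}\displaystyle\sum_{0\le w<vh_k}\bigl(\tau(c+uh_j+w)-\tau(c)\bigr)&\text{if }k=j+1,\\[3mm] vh_k\bigl(\tau(c+uh_j)-\tau(c)\bigr)&\text{if }k\ge j+2.\end{cases}$$

Let $c_j=\sum_{i\le j}a_ih_i$. For fixed $k\ge2$, the sum of $F_{jk}(c_{j-1};a_j,a_k)$ over $j<k$ telescopes to $M(c_k)-M(c_{k-1})-a_kh_k\tau(0)$. Thus

$$M(\alpha)=M(a_1h_1)+\tau(0)\sum_{k\ge2}a_kh_k+\sum_{j<k}F_{jk}(c_{j-1};a_j,a_k).\tag{4}$$

For every $c$, the function $F_{jk}$ of $(u,v)$ lies between 0 and $Kh_{j-1}h_{k-1}$. Its differences in $u$, its differences in $v$ and its mixed differences are nonnegative, and are at most $Kh_jh_{k-1}$, $Kh_{j-1}h_k$ and $Kh_jh_k$ respectively.

In the last sum of (4), replace the displayed $a_j$ by $b_j$ whenever $k-j$ is even. The two digits in each summand are then oppositely stored. Expand the summand by (2), and regard each resulting term as programmed, with the pairs of levels below $j$ as arguments. The bounds of these terms add up to at most $4Kh_{j-1}h_{k-1}$. Each coefficient is obtained from a bounded number of values of $M$, so it has a circuit of depth

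$$d'=d+O(\log(L\log B)).$$

Lemma 3 now turns the modified expression (4) into a cost $E^a$. Define $E^b$ by interchanging the roles of $a$ and $b$, and let $E=(E^a+E^b)/2$. In a consistent state $E=M(z)$.

*Inconsistent states.* Let $i$ be the first level which disagrees, and put $e=|a_i-b_i|$. We compare $E^a$ with (4), summand by summand.

(i) The summands with $j<i$ are exact.

(ii) For $j=i$ the arguments agree, so the only error comes from using $b_i$ in place of $a_i$. In total it is at most $\sum_{k\ge i+2}Keh_ih_{k-1}\le2Keh_ih_{i+1}$.

(iii) For $j>i$, Lemma 3(b) bounds the error of a summand by $O(4^{d'}\nu Kh_{j-1}h_{k-1})$. Here $\nu\le2e$ if $j=i+1$, and $\nu\le B$ otherwise. The total is $O(4^{d'}Keh_ih_{i+1})$.

The same holds for $E^b$. Therefore

$$\Bigl|E-\tfrac12\bigl(M(\alpha)+M(\beta)\bigr)\Bigr|=O\bigl(4^{d'}Keh_i^2/B\bigr).\tag{5}$$

If $i\ge q-1$, there is no error at all, since every erroneous summand has $k\ge i+2$. Then (3) follows from the convexity of $\bar M$.

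If $i\le q-2$, Lemma 2(a) gives $|\alpha-\beta|\ge eh_i/p\ge2$. Since $M(\sigma)-\sigma^2/2$ is convex on the integers,

$$\tfrac12\bigl(M(\alpha)+M(\beta)\bigr)-\bar M(z)\ge\frac{(\alpha-\beta)^2-1}{8}\ge\frac{e^2h_i^2}{16p^2}.$$

This exceeds (5) once $B$ is larger than a constant times $4^{d'}Kp^2$. As $4^{d'}=4^d(L\log B)^{O(1)}$, some $B=(2^dKL)^{O(1)}$ will do. This proves (3).

There are $O(pq^2B^2)$ programmed terms, and all have been given explicitly. The bounds on size and time follow. □

**Example.** Let $\varphi$ be a formula in conjunctive normal form in the bits of $\sigma$, and let $M(\sigma)=2\sigma^2+\varphi(\sigma)$. Theorem 1 applies with $K=6$. It gives a network of size polynomial in that of $\varphi$ for which

$$V(-4\sigma)=\varphi(\sigma)-2\sigma^2,\qquad 0<\sigma<N.$$

By padding we may assume that $\varphi$ vanishes at $0,1,N-1,N$. Comparison with the network for $\varphi\equiv0$ then shows that it is coNP-hard to decide whether two one-parameter networks have the same max-flow function on an interval.

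**Remarks.** (1) Each of the $O(L)$ selection problems omits the fraction $1/p$ of the digit values at each level. This is what makes disagreement costly. The fraction is small enough that $O(L)$ translates recover every slope.

(2) The interaction between adjacent levels is as large as the whole saving available from convexity, so it has to be reproduced exactly. Alternating the direction of storage makes this possible. All other interactions are smaller by a factor $B$.

## 3. The case of several parameters

In this section $n$ is fixed and $\Omega\subseteq\mathbb R^n$ is open and convex.

**Theorem 2.** *Let $V\in C^3(\Omega)$ have negative definite Hessian everywhere. If $V$ is computable in depth $o(\ell)$, then $V$ has small networks.*

We shall need two further lemmas. The first supplies a quadratic cost with a surplus in every inconsistent state.

**Lemma 4.** *A counter has a cost $Q$ of the form (1), of size $O(q^2B^2)$, such that $Q=z^2$ in consistent states and*

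$$Q\ge z^2+h_i^2/(8p^2)$$

*if $i$ is the first level which disagrees.*

**Proof.** Let

$$Q=\tfrac12\sum_jh_j^2(a_j^2+b_j^2)+\sum_{\substack{j<k\\k-j\text{ odd}}}h_jh_k(a_ja_k+b_jb_k)+\sum_{\substack{j<k\\k-j\text{ even}}}h_jh_k(a_jb_k+b_ja_k).$$

Every product of two different digits involves oppositely stored digits, so (2) applies. With $\delta_j=(a_j-b_j)h_j/2$, expansion gives

$$Q=z^2+\Bigl(\sum_j\delta_j\Bigr)^2-4\sum_{\substack{j<k\\k-j\text{ even}}}\delta_j\delta_k .$$

If $i$ is the first level which disagrees, then $|\delta_i|\ge h_i/2$ and

$$\Bigl|\sum_j\delta_j\Bigr|\ge\frac{|\delta_i|}{p},\qquad\sum_j|\delta_j|\le2|\delta_i|,\qquad\sum_{k\ge i+2}|\delta_k|\le\frac{h_{i+1}}2\le\frac{|\delta_i|}{B}.$$

Hence $Q-z^2\ge(p^{-2}-8/B)\delta_i^2\ge h_i^2/(8p^2)$. □

The second lemma provides the function $M$. Under the hypotheses of Theorem 2, $\nabla V$ is a diffeomorphism of $\Omega$ onto an open set $\Sigma$. Denote its inverse by $\lambda(\sigma)$, and put $M(\sigma)=V(\lambda(\sigma))-\sigma\cdot\lambda(\sigma)$. By concavity,

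$$V(\lambda)\le M(\sigma)+\sigma\cdot\lambda\qquad\forall\lambda\in\Omega,\ \sigma\in\Sigma,\tag{6}$$

with equality for $\sigma=\nabla V(\lambda)$.

**Lemma 5.** *The function $M$ is of class $C^3$ and has positive definite Hessian. It is computable in depth $o(\ell)$, and so are its derivatives of orders one and two.*

**Proof.** The first assertion follows from $\nabla M=-\lambda(\sigma)$ and the inverse function theorem.

For a function of class $C^3$, finite differences give $b$ bits of the first two derivatives from $O(b)$ bits of a bounded number of values. So it suffices to compute $\lambda(\sigma)$ on a compact set. Apply Newton's method to $\nabla V(\lambda)=\sigma$, starting from a fixed finite table. Once $b$ exceeds a constant, one step performed with $O(b)$ bits increases the number of correct bits from $b$ to $3b/2$. This step has size $b^{O(1)}$ and depth $o(b)$. Since the values of $b$ increase geometrically, the total depth is $o(\ell)$. □

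**Proof of Theorem 2.** Fix a box $\Lambda\subset\Omega$; we may assume that $\ell$ is large. Take

$$q=\ell,\qquad B=16p^2,\qquad h_0=1,\qquad\eta=B^{-16}.$$

Each selection problem will have $n$ counters, with position vector $z\in[0,1]^n$.

*Localization.* Choose $O(\eta^{-n})$ points $\sigma_0\in\nabla V(\Lambda)$ such that every point of that set is within $\eta$ of one of them. For each put $A=(\frac12\nabla^2M(\sigma_0))^{-1/2}$. Every point of $\nabla V(\Lambda)$ then has the form $\sigma_0+\eta Aw$ with $w=O(1)$.

Round $w$ to the grid $h_q\mathbb Z^n$. By Lemma 2(b) the result is $\zeta+z$, where $z$ is the position of a consistent state and $\zeta$ belongs to a list of $O(p)$ bounded vectors. For each $\sigma_0$ and $\zeta$ we shall construct a selection problem of size $\ell^{O(1)}$, with slope $\sigma=\sigma_0+\eta A(\zeta+z)$, such that

$$E=M(\sigma)+O(h_q)\ \text{ in consistent states},\qquad E\ge M(\sigma)\ \text{ in all others}.\tag{7}$$

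All these slopes lie in a fixed compact subset of $\Sigma$. By (6) and (7), the minimum of the values is $V(\lambda)+O(h_q)$. Since $h_q=B^{-\ell}$, Lemma 1 will complete the proof.

By Taylor's theorem at $\sigma_0$,

$$M(\sigma)=\chi(z)+\eta^2\bigl(|z|^2+\psi(z)\bigr),$$

where $\chi$ is affine, and $\psi$ and its derivatives of order at most three are $O(\eta)$ on $[0,1]^n$. Lemma 4 takes care of $|z|^2$. It remains to program $\psi$.

*Expansion of $\psi$.* For $0\le j\le q$, let $c_j$ be the position vector determined by digits of levels at most $j$. Let $T_j$ be the second-order Taylor polynomial of $\psi$ at $c_j$, with its coefficients replaced by dyadic approximations of accuracy $\eta h_j^3$. We fix one circuit for each $j$ to compute these approximations. Then

$$|T_j-\psi|=O(\eta h_j^3)\quad\text{on }c_j+[0,h_j]^n.\tag{8}$$

Let $P_j=T_j-T_{j-1}$, with $T_{-1}=0$. As a polynomial in $z-c_j$, its coefficients of degree $e$ are $O(\eta B^3h_j^{3-e})$, for $e=0,1,2$.

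Each coordinate of $z-c_j$ has the form $\sum_{k>j}h_k\bar a_k$, where $\bar a_k=(a_k+b_k)/2$ is taken in the corresponding counter. Substitute these sums into $P_j$. In each product of two mean digits, of levels $k\le k'$, make the first part of the coefficient and make its pair an argument. Expand every remaining mean digit in its variables; the absolute values of the coefficients in such an expansion add up to less than $2B$.

This writes $P_j$ as a sum of $\ell^{O(1)}$ programmed terms, each having at most one variable in $\mu$. The arguments of a term are the pairs of levels at most $j$, together with at most one further pair.

The coefficients require $O(\log(1/(\eta h_j)))$ bits of $M$ and its derivatives, followed by arithmetic on numbers of that length. Multiplication by $h_k$ and $h_{k'}$ merely shifts the binary point. By Lemma 5 the coefficients have circuits of size $\ell^{O(1)}$ and depth $d_j=o(\log(1/(\eta h_j)))$. Thus, for large $\ell$,

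$$4^{d_j}\le(\eta h_j)^{-1/2}\qquad\forall j.\tag{9}$$

Let $\Psi$ be the sum of the costs which Lemma 3 assigns to all these terms, and let $Q_1,\dots,Q_n$ be the costs of Lemma 4. Put

$$E=\chi(z)+\eta^2(Q_1+\dots+Q_n+\Psi).$$

In a consistent state $\Psi=T_q(z)$, so the first part of (7) follows from (8).

*Inconsistent states.* Let $i$ be the first level at which some counter disagrees. Call a term *exposed* if it has an argument of level at least $i$.

For $j\ge i$ all terms of $P_j$ are exposed, and their bounds add up to $O(\eta B^3h_j^3)$. For $j<i$ the exposed terms come from products with $i\le k\le k'$, and their bounds add up to $O(\eta B^3h_j(Bh_i)^2)$. In either case the sum is $O(\eta h_jB^5h_i^2)$. By Lemma 3(b), with $\nu\le B$, and by (9), the exposed terms contribute to $\Psi$ at most

$$\sum_jO\bigl((\eta h_j)^{1/2}B^6h_i^2\bigr)=O(h_i^2/B^2)$$

in absolute value.

The other terms are evaluated exactly. Their sum is $T_{i-1}(z)$, less the products with $i\le k\le k'$, whose true values obey the same estimate. Since $z\in c_{i-1}+[0,h_{i-1}]^n$, it follows from (8) that

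$$\Psi=\psi(z)+O(h_i^2/B^2).$$

On the other hand, Lemma 4 gives $Q_1+\dots+Q_n\ge|z|^2+2h_i^2/B$. For large $\ell$ this surplus exceeds the error, and (7) follows. □

For analytic functions no computational hypothesis is needed.

**Corollary.** *Every real-analytic function on $\Omega$ with negative definite Hessian has small networks.*

**Proof.** Cover a given compact set by finitely many cubes on which Taylor series of the function converge geometrically. Truncate each series at degree $O(\ell)$, and round its coefficients to $O(\ell)$ bits. The resulting polynomials have $O(\ell^n)$ terms, and can be evaluated in polynomial size and depth $O(\log^2\ell)$. □

**Example.** The Corollary applies to $-\sqrt{1+|\lambda|^2}$, to the entropy function on the interior of a simplex, and to $\log\det$ on the positive definite matrices of a fixed order. On a box with nonempty interior, any approximation of these functions within $\varepsilon$ needs at least a constant times $\varepsilon^{-n/2}$ linear pieces. A network with $(\log(1/\varepsilon))^{O(1)}$ arcs suffices.

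We now turn to the converse. It uses the following known result. A max-flow in a network with $m$ arcs and integer capacities $m^{O(1)}$ can be found by a circuit of size $m^{O(1)}$ and depth $O(\log^2m)$. This combines the reduction to matching in [13] with the matching algorithm of [16], the random bits being fixed as in [1].

**Theorem 3.** *If a concave function $V$ on $\Omega$ has small networks, then it is computable in depth $\ell\log\ell$. No bound on the coefficients of the networks is required.*

**Proof.** A compact subset of $\Omega$ can be covered by finitely many simplices, each contained in a closed box in $\Omega$. It suffices to compute $V$ within $O(2^{-\ell})$ on one such simplex, with vertices $\lambda^0,\dots,\lambda^n$. Take a network with $m=\ell^{O(1)}$ arcs representing $V$ within $2^{-\ell}$, and fix max-flows $f^i$ at the points $\lambda^i$.

Given $\lambda$, compute positive multiples $\omega_i$ of $2^{-\ell}$, with sum 1, such that $\lambda'=\sum\omega_i\lambda^i$ is within $O(2^{-\ell})$ of $\lambda$. As in [20, Theorem 3], the flow $\sum\omega_if^i$ is feasible at $\lambda'$. Its residual network has at most $2m$ arcs, with capacities $\sum\omega_ir^i$, where $r^i\ge0$ is the vector of residual capacities of $f^i$. If $W$ is the max-flow value of this residual network, then

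$$W=U(\lambda')-\sum_i\omega_iU(\lambda^i)=V(\lambda)-\sum_i\omega_iV(\lambda^i)+O(2^{-\ell}).$$

Here we used that $V$ is locally Lipschitz. In particular $W\le W_0$ for a constant $W_0$, and it suffices to approximate $W$.

Reduce to $2^\ell W_0$ every entry of the $r^i$ which exceeds that number. An affected arc still has capacity at least $W_0$, so $W$ is unchanged. Next round the entries down to dyadic rationals, with error at most $2^{-\ell}/m$. This changes $W$ by $O(2^{-\ell})$. The rounded vectors are built into the circuit. After rescaling, we have a max-flow problem with integer capacities of $O(\ell)$ bits.

Solve it by capacity scaling [8], revealing $b=\lceil\log\ell\rceil$ further bits of the capacities in each phase. The previous max-flow, multiplied by $2^b$, is feasible and is within $2m2^b$ of optimal. We may therefore cap the residual capacities at $2m2^b=\ell^{O(1)}$. Each phase then has polynomial size and depth $O(\log^2\ell)$, and there are $O(\ell/\log\ell)$ phases. □

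**Corollary.** *Suppose that every polynomial-time computable $V\in C^3(\mathbb R)$ with $V''<0$ has small networks. Then every language in P has, on inputs of length $k$, circuits of polynomial size and depth $O(k\log k)$.*

**Proof.** Regard a word of length $k\ge1$ as an integer $u<2^k$, and assign to it the interval $2^{-k}+4^{-k}[u,u+1]$. These intervals have disjoint interiors. Start from $-\lambda^2$. On the interval of each word in the language add $\gamma2^{-8k}y^4(1-y)^4$, where $y\in[0,1]$ is the relative position in the interval and $\gamma$ is a small positive rational.

The derivatives of this addition up to order three vanish at the endpoints and are $O(\gamma4^{-k})$. So the resulting $V$ satisfies the hypothesis. Membership of a word can be read from $8k+O(1)$ bits of $V$ at the midpoint of its interval, and Theorem 3 applies. □

## 4. Comparisons with earlier work and with general parametric programs

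The complexity of parametric problems has mostly been studied by counting pieces; see the survey [18]. Murty [15] gave an exponential example for one-parameter linear programming. Carstensen [4] gave one for cuts, which Mulmuley [17] simplified. These constructions produce particular functions with many breakpoints. Theorem 1 allows the function to be prescribed, within the class stated there.

The closest precedent for Theorem 2 is the polyhedral approximation of the Euclidean norm by Ben-Tal and Nemirovski [2]. Its size is logarithmic in the accuracy, but it uses general linear constraints and exploits rotational symmetry. Without such symmetry, Kwan, Sauermann and Zhao [14] obtained formulations of size about the square root of the number of vertices for cyclic polygons and for random polytopes inscribed in a sphere. Fiorini, Rothvoß and Tiwary [7] showed that nearly this size can be necessary even for integer polygons inscribed in a parabola. We know of no earlier bound polylogarithmic in the accuracy for general analytic functions and max-flow networks.

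Much more is known when subtraction is allowed. Rectifier networks approximate analytic functions with polylogarithmic size [6], by way of Yarotsky's construction of the square [21]. Differences of two linear programs are studied in [3], and it is shown in [22] that they capture polynomial-time linear optimization. A single max-flow problem permits no subtraction: every one of its cuts must lie above the function, including those which encode no meaningful computation.

Several ingredients of our proofs have earlier sources. The storage of ordered labels in chains of nodes is standard [12]. Two complementary copies of the variables are used in roof duality [10], and paired nodes also appear in [4, 17]. Goldschlager, Shaw and Staples [9] simulated circuits by flows with geometrically decreasing capacities. Hrubeš [11] made circuit computations monotone by adding them, with small weight, to a fixed function. Lemma 2(b) is a digit version of the shifting argument in [5]. Our contribution is a counter which is efficient enough to reach all slopes with few translates, and still leaves a surplus at every scale to pay for the computation at that scale.

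Theorems 2 and 3 give a precise sense to the view in [20] that max-flow is a special parametric problem. For smooth strongly concave functions the number of pieces is no obstacle to a small network, whereas parallel time much greater than $\ell$ is. The proof of Theorem 3 uses the integrality of flows and the parallel algorithm for matching, and it does not apply to general linear programs. It does not, however, give an unconditional separation between the two models.

Finally, we state the limits of the results. There remains a gap between depth $o(\ell)$ and depth $O(\ell\log\ell)$. We have not removed the bounds on second differences from Theorem 1, nor the hypotheses of smoothness and definiteness from Theorem 2. In particular, we do not show that the value function of an arbitrary parametric linear program has a network of comparable size.
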